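# A discriminant proof of convergence for the alternating method in fixed-rank approximation of matrix polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das, Dmytryshyn, Dopico and Gulliksson approximate a matrix polynomial by one of bounded rank and degree using alternating least squares. Their main convergence theorem says that the gradient of the cost function tends to zero whenever the iterates are bounded. We derive this theorem in a few lines from the discriminant of one nonnegative quadratic polynomial. The proof allows any choice of least squares solutions, needs only one factor to be bounded, and gives a rate. An example shows that the remaining boundedness assumption cannot be removed.

## 1. Introduction

Writing a low-rank matrix as a product of two thin factors turns a rank constraint into a bilinear parametrization. Fitting one factor at a time then requires only linear least squares problems.

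Das, Dmytryshyn, Dopico and Gulliksson [3] apply this approach to matrix polynomials
$$P(\lambda)=\sum_{j=0}^d\lambda^jP_j,\qquad P_j\in\mathbb C^{m\times n}.$$
For $d\ge1$ and $0<r<\min\{m,n\}$, they study the problem
$$\min_S\|P-S\|_F\quad\text{subject to}\quad \deg S\le d,\quad \operatorname{nrank}S\le r. \tag{1.1}$$
Here $\|P\|_F^2=\sum_j\|P_j\|_F^2$, and $\operatorname{nrank}$ is the rank over $\mathbb C(\lambda)$. They split (1.1) into $rd+1$ unconstrained problems and apply alternating least squares to each. Their main convergence result [3, Theorem 4] is that the gradient tends to zero along every bounded sequence of iterates, even when the subproblems have several solutions.

Our aim is a simpler proof of this result. Move the current iterate along the line spanned by its gradient. On that line the cost is a quadratic polynomial, and it never falls below the cost of the next iterate. The resulting discriminant inequality bounds the gradient by the decrease of the cost.

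Section 2 describes the earlier proofs. Section 3 sets up the problem and the algorithm. The new proof is in Section 4.1 and needs only the definitions from Section 3. Section 5 contains closing comments.

## 2. State-of-the-art for convergence of alternating least squares

The earlier arguments fall into three groups, according to their main tool.

**Proofs by a matrix decomposition.** The proof in [3, Lemmas 4–6 and Theorems 3–4] first computes both partial gradients, using a second, transposed parametrization and a trace identity. It relates them to the normal equations. It then evaluates the decrease in a half-step through a singular value decomposition and a unitary completion. Espig, Hackbusch and Khachatryan [6, Lemmas 3.6, 4.8 and 4.12] had given a related argument for multilinear tensor formats. They work with minimum-norm solutions and diagonalize a Gram matrix.

**Proofs by accumulation points.** Grippo and Sciandrone [8] showed that accumulation points of two-block alternating minimization of a continuously differentiable function are stationary; see also Tseng [10]. Together with compactness and continuity of the gradient, this implies [3, Theorem 4]. This route passes to subsequences, uses a bound on both factors, and gives no estimate.

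**Proofs by a gradient step.** Exact minimization over a block does at least as well as a gradient step in that block. This comparison is used by Beck and Tetruashvili [2] and Beck [1]. Olikier, Uschmajew and Vandereycken [9, Sections 2 and 3.5] use it for constant low-rank matrices. One finds a Lipschitz constant for the partial gradient, applies the descent lemma, and selects a step size. This is the work closest to ours, and the idea of comparing along the gradient comes from it.

## 3. Approximation with factorized matrix polynomials

### 3.1. Preliminary information about factorizations

Let $\mathbb C[\lambda]^{m\times n}_{d,r}$ be the feasible set of (1.1). For $e\in\{0,\dots,d\}^r$, put
$$\mathcal C(e)=\Big\{\sum_{i=1}^r u_iv_i^T:\ u_i\in\mathbb C[\lambda]^m,\ v_i\in\mathbb C[\lambda]^n,\ \deg u_i\le d-e_i,\ \deg v_i\le e_i\Big\},$$
with $\deg 0=-\infty$. This set does not depend on the order of the $e_i$. For an integer $0\le a\le rd$, let $\mathcal C_a=\mathcal C(e)$, where the $e_i$ have sum $a$ and differ from each other by at most one.

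The following theorem of Dmytryshyn, Dopico and Van Dooren explains the choice of these sets. It plays no role in the convergence proof. We include a direct proof so that the reduction of (1.1) is also self-contained. Its two ingredients are known: classical row reduction [7], and a perturbation of the kind used in [5] and [4, proof of Theorem 3.7].

**Theorem 1** ([5, Theorem 4.13]). *With closures taken among matrix polynomials of degree at most $d$,*
$$\mathbb C[\lambda]^{m\times n}_{d,r}=\bigcup_{a=0}^{rd}\overline{\mathcal C_a}.$$

*Proof.* The left-hand side contains each $\mathcal C_a$. It is closed, being defined by the vanishing of minors. This gives one inclusion. For the other, let $S\in\mathbb C[\lambda]^{m\times n}_{d,r}$.

*Step 1: $S$ lies in some $\mathcal C(e)$.* Consider polynomial representations $S=\sum_{i=1}^su_iv_i^T$ in which each $v_i^T$ is a nonzero element of the row space of $S$ over $\mathbb C(\lambda)$, with $e_i:=\deg v_i\le d$ and $\deg u_i\le d-e_i$. The nonzero rows of $S$ supply one. Choose one that minimizes $\sum_i(e_i+1)$, and let $c_i$ be the leading coefficient of $v_i$.

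Suppose the $c_i$ are dependent. Solving a relation for a term of largest degree gives $c_j=\sum_{i\in I}\gamma_ic_i$, with $j\notin I$ and $e_i\le e_j$ for $i\in I$. Make the replacements
$$v_j\leftarrow v_j-\sum_{i\in I}\gamma_i\lambda^{e_j-e_i}v_i,\qquad u_i\leftarrow u_i+\gamma_i\lambda^{e_j-e_i}u_j\quad(i\in I),$$
and delete the $j$th term if $v_j$ becomes zero. This preserves $S$ and all the requirements but lowers $\sum_i(e_i+1)$, a contradiction.

So the $c_i$ are independent. Each $s\times s$ minor of $[c_1\cdots c_s]$ is the coefficient of $\lambda^{e_1+\dots+e_s}$ in the corresponding minor of $[v_1\cdots v_s]$. Hence the $v_i$ are independent over $\mathbb C(\lambda)$, and $s\le r$. Add $r-s$ zero terms.

*Step 2: if $e_1\ge e_2+2$, then $\mathcal C(e)\subseteq\overline{\mathcal C(e_1-1,e_2+1,e_3,\dots,e_r)}$.* Take $\sum_iu_iv_i^T\in\mathcal C(e)$. Let $b$ be the coefficient of $\lambda^{d-e_2}$ in $u_2$, and $c$ that of $\lambda^{e_1}$ in $v_1$. For $\varepsilon>0$, set
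$$\tilde u_1=u_1-\varepsilon\lambda^{d-e_1+1}b,\qquad \tilde v_2=v_2+\varepsilon\lambda^{e_2+1}c,\qquad \theta=\varepsilon^{-1}\lambda^{e_1-e_2-1}.$$
Then
$$\tilde u_1v_1^T+u_2\tilde v_2^T=\tilde u_1(v_1-\theta\tilde v_2)^T+(u_2+\theta\tilde u_1)\tilde v_2^T .$$
The top terms in both parentheses cancel. The four factors on the right therefore have degrees at most $d-e_1+1$, $e_1-1$, $d-e_2-1$ and $e_2+1$. The left-hand side tends to $u_1v_1^T+u_2v_2^T$ as $\varepsilon\to0$, which proves the claim.

Step 2 applies to any two entries that differ by at least two, and it lowers $\sum_ie_i^2$. After finitely many applications we obtain $S\in\overline{\mathcal C_a}$ for some $a$. ∎

### 3.2. Formulation of the minimization problem

Fix $a$ and the corresponding $e$. For $Q$ of degree at most $d$, let $\widehat Q$ be the block column of its coefficients $Q_0,\dots,Q_d$. Store the transposed coefficients of $u_1,\dots,u_r$ and of $v_1,\dots,v_r$ as the rows of
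$$U\in\mathbb C^{((d+1)r-a)\times m}\qquad\text{and}\qquad V\in\mathbb C^{(r+a)\times n},$$
respectively. Index the rows of $V$ by pairs $(i,j)$ with $0\le j\le e_i$, so that row $(i,j)$ holds the coefficient of $\lambda^j$ in $v_i^T$.

Let $\mathbf M(U)$ be the matrix whose column $(i,j)$ is $\widehat{\lambda^ju_i}$. Then $\mathbf M(U)V=\widehat S$ for $S=\sum_iu_iv_i^T$, and
$$\|\mathbf M(U)\|_F^2=\sum_{i=1}^r(e_i+1)\|u_i\|_F^2\le\kappa\|U\|_F^2,\qquad \kappa:=\lceil a/r\rceil+1. \tag{3.1}$$
The cost function is
$$\Phi(U,V)=\|\widehat P-\mathbf M(U)V\|_F^2. \tag{3.2}$$
Up to the ordering of indices, these are the objects $U_a$, $V_a$, $\mathbf M(U_a)$ and $\Phi$ of [3]. By Theorem 1, the square of the optimal value in (1.1) is the smallest of the $rd+1$ numbers $\inf\Phi$.

### 3.3. Solution of the minimization problem

We state the method of [3] without its stopping criterion.

**Algorithm 1.** Given $U_0$, for $k=1,2,\dots$:

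1. choose any minimizer $V_k$ of $\Phi(U_{k-1},\cdot)$;
2. choose any minimizer $U_k$ of $\Phi(\cdot,V_k)$.

Both steps are linear least squares problems, so minimizers exist. They need not be unique.

## 4. Convergence analysis

As in [3], we view $\Phi$ as a polynomial in the real and imaginary parts of the entries. Gradients and norms of pairs refer to the real inner product
$$\langle(U,V),(U',V')\rangle=\operatorname{Re}\operatorname{tr}(U^*U')+\operatorname{Re}\operatorname{tr}(V^*V').$$
We write $\Phi_k=\Phi(U_k,V_k)$.

### 4.1. Vanishing of the gradient

**Theorem 2.** *For every sequence generated by Algorithm 1, the values $\Phi_k$ are non-increasing and convergent, and*
$$\|\operatorname{grad}\Phi(U_k,V_k)\|^2\le4\,\|\mathbf M(U_k)\|_F^2\,(\Phi_k-\Phi_{k+1}),\qquad k\ge1. \tag{4.1}$$
*If $\{U_k\}$ is bounded, and in particular if $\{(U_k,V_k)\}$ is bounded, then*
$$\lim_{k\to\infty}\operatorname{grad}\Phi(U_k,V_k)=0.$$

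*Proof.* Since $U_k$ minimizes $\Phi(\cdot,V_k)$, the gradient at $(U_k,V_k)$ has the form $(0,G)$. The next iteration gives $\Phi_{k+1}\le\Phi(U_k,V_{k+1})\le\Phi(U_k,V)$ for every $V$. Expanding the square in (3.2), we get for all real $t$
$$0\le\Phi(U_k,V_k+tG)-\Phi_{k+1}=(\Phi_k-\Phi_{k+1})+t\,\|G\|_F^2+t^2\,\|\mathbf M(U_k)G\|_F^2, \tag{4.2}$$
where the coefficient of $t$ is $\|G\|_F^2$ by the definition of the gradient.

Taking $t=0$ shows that the nonnegative sequence $\Phi_k$ is non-increasing, hence convergent. The discriminant of (4.2) is nonpositive, so
$$\|G\|_F^4\le4\|\mathbf M(U_k)G\|_F^2\,(\Phi_k-\Phi_{k+1})\le4\|\mathbf M(U_k)\|_F^2\,\|G\|_F^2\,(\Phi_k-\Phi_{k+1}).$$
This gives (4.1), which is trivial if $G=0$. If $\{U_k\}$ is bounded, so is $\{\mathbf M(U_k)\}$ by (3.1), and the right-hand side of (4.1) tends to zero. ∎

Theorem 2 contains Theorems 3(b) and 4 of [3]. No rank condition is hidden in the discriminant step: if a nonnegative polynomial $A+Bt+Ct^2$ has $C=0$, then $B=0$, so $B^2\le4AC$ still holds. The proof is the same over $\mathbb R$.

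**Remark 1** (On the rate). Suppose $\|U_k\|_F\le\beta$ for all $k\ge1$. Summing (4.1), and using (3.1) and $\Phi_1\le\Phi(U_0,0)=\|P\|_F^2$, gives
$$\sum_{k\ge1}\|\operatorname{grad}\Phi(U_k,V_k)\|^2\le4\kappa\beta^2\|P\|_F^2 .$$
Thus one of the first $K$ gradients has norm at most $2\beta\|P\|_F\sqrt{\kappa/K}$.

**Example 1** (Boundedness cannot be omitted). Take $m=n=3$, $r=2$, $d=1$, $a=0$ and $P=\lambda D$, where $D=\operatorname{diag}(2,1,0)$. Define
$$x_0=(1,1,0)^T,\qquad y_k=\frac{Dx_{k-1}}{\|x_{k-1}\|_2^2},\qquad x_k=\frac{Dy_k}{\|y_k\|_2^2}.$$
For arbitrary real numbers $\tau_k$, let $U_k$ represent $(u_1,u_2)=(\lambda x_k,\tau_k\lambda x_k)$, and let $V_k$ represent $(v_1,v_2)=(y_k,0)$. Completing squares gives
$$\Phi(U_k,V)=\text{const}+\|x_k\|_2^2\,\|v_1+\tau_kv_2-y_{k+1}\|_2^2,$$
$$\Phi(U,V_k)=\text{const}+\|y_k\|_2^2\,\|u_1-\lambda x_k\|_F^2 .$$
Hence these matrices form a run of Algorithm 1.

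The partial gradient with respect to $v_2$ at $(U_k,V_k)$ is $2\tau_k\|x_k\|_2^2(y_k-y_{k+1})$. The vectors $x_k$ and $y_k$ do not depend on the numbers $\tau_j$. Also $y_k\ne y_{k+1}$, because $y_k$ is a nonzero multiple of $(2^{2k-1},1,0)^T$. If $\tau_k$ grows fast enough, the norm of the gradient therefore tends to infinity.

### 4.2. Relations with the earlier convergence proofs

The single formula (4.2) replaces Lemmas 4, 5 and 6 of [3]. The gradient is never computed, and no least squares solution is ever described. The transposed parametrization, the normal equations and the singular value decomposition are therefore unnecessary, as is the diagonalization in [6]. Unlike the route through [8, 10], the proof uses neither subsequences nor compactness, which is why $\{V_k\}$ need not be bounded.

The gain over the gradient-step argument [1, 2, 9] is smaller, since our proof is a reduced form of it. The cost is exactly quadratic along the comparison line, so the Lipschitz estimate, the descent lemma and the choice of a step size can all be omitted. The discriminant argument that replaces them is the familiar one from the proof of the Cauchy–Schwarz inequality, and it expresses the classical exact line search for a quadratic. We claim no novelty for these devices; the contribution is the shorter proof they give here.

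## 5. Conclusions and future work

The convergence theorem of [3] follows from two properties of the iteration: one partial gradient vanishes, and along the other the cost is a quadratic bounded below by the next value. A bound on one factor suffices, and Example 1 shows that it cannot be dropped when arbitrary minimizers are allowed.

That example exploits non-uniqueness. It does not decide whether boundedness is needed when all subproblems have unique solutions, or when minimum-norm solutions are used. As in [3], convergence of the iterates themselves is not asserted.

## References

[1] A. Beck, On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes. *SIAM J. Optim.* 25 (2015), 185–209.

[2] A. Beck and L. Tetruashvili, On the convergence of block coordinate descent type methods. *SIAM J. Optim.* 23 (2013), 2037–2060.

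[3] S. Das, A. Dmytryshyn, F. M. Dopico and M. Gulliksson, Generic factorizations and alternating direction method for fixed-rank approximation of matrix polynomials. arXiv:2611.04799, 2026.

[4] A. Dmytryshyn, F. M. Dopico and R. Hellberg, Distance to nearest skew-symmetric matrix polynomials of bounded rank. arXiv:2601.16676, 2026.

[5] A. Dmytryshyn, F. M. Dopico and P. Van Dooren, Minimal rank factorizations of polynomial matrices. *Linear Algebra Appl.* 721 (2025), 736–774.

[6] M. Espig, W. Hackbusch and A. Khachatryan, On the convergence of alternating least squares optimisation in tensor format representations. arXiv:1506.00062, 2015.

[7] G. D. Forney, Jr., Minimal bases of rational vector spaces, with applications to multivariable linear systems. *SIAM J. Control* 13 (1975), 493–520.

[8] L. Grippo and M. Sciandrone, On the convergence of the block nonlinear Gauss–Seidel method under convex constraints. *Oper. Res. Lett.* 26 (2000), 127–136.

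[9] G. Olikier, A. Uschmajew and B. Vandereycken, Gauss–Southwell type descent methods for low-rank matrix optimization. arXiv:2306.00897, 2023.

[10] P. Tseng, Convergence of a block coordinate descent method for nondifferentiable minimization. *J. Optim. Theory Appl.* 109 (2001), 475–494.
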